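# Scaling Laws of SignSGD with Nonlinear Random Features: How Far Can It Outperform SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian power-law random features (PLRF) model with feature decay $\alpha>1/2$ and target decay $1/2-\alpha<\beta<1/2$, Kim, Song and Yun find that constant-rate signSGD has the same compute-optimal slope as SGD. This slope is $\rho/(2\alpha+1)$, where $\rho=2\alpha+2\beta-1$. We determine how much steeper it can become for non-Gaussian features, in noiseless regression with batch size one and a constant learning rate.

For every feature map with this spectral decay whose mass is spread over its coordinates, the slope on a random-sign target is at most $\rho/(\alpha+3/2)$. This limit is attained by i.i.d. tanh features with small weights, on a sphere whose dimension grows subpolynomially with compute. On the same features, SGD with any fixed diagonal preconditioner and any stable preset schedule has slope at most $\rho/(2\alpha+1)$. In this model, among smooth odd sigmoids with nonzero odd Taylor coefficients, signSGD attains the limit if the coefficients alternate in sign and has slope zero otherwise. The bounds concern the discrete iterates at finite width and hold up to subpolynomial factors.

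## 1 Introduction

Neural scaling laws describe how the loss falls as model size $M$ and training time $N$ grow (Kaplan et al., 2020). The compute-optimal slope is the exponent of this decay when the budget $\mathfrak f=MN$ is allocated optimally. An optimizer that changes the slope gains an advantage that increases with scale.

Kim, Song and Yun (2026) derive this slope for signSGD in the Gaussian PLRF model. With a constant learning rate, they find gains over SGD only where gradient noise limits SGD. They find none in their Phase Aa,
$$\alpha>\tfrac12,\qquad \tfrac12-\alpha<\beta<\tfrac12, \tag{1}$$
where the bottleneck is learning weak directions of the signal. In their drift term, the sign acts as a diagonal preconditioner. All features have comparable variance, so the spectral exponent does not change.

That description relies on a Gaussian identity. We therefore ask: *if the spectrum is kept and the features remain equally scaled, how far can signSGD outperform SGD?*

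### 1.1 Our Contribution

We assume (1), noiseless labels and batch size one throughout.

1. We prove a three-term lower bound for signSGD on all *regular* feature maps, a class containing the Gaussian PLRF model. For a constant learning rate, it limits the slope to $\rho/(\alpha+3/2)$ (Theorem 1).
2. We attain this limit with spherical tanh, erf or arctan features. Up to subpolynomial factors, signSGD reaches loss $M^{-\rho}$ in $M^{\alpha+1/2}$ steps, compared with $M^{2\alpha}$ in the Gaussian model (Theorem 2).
3. In the same model, one Taylor coefficient of the wrong sign makes the constant-rate slope zero, although the spectral exponent is unchanged (Theorem 3).
4. Stable SGD with a fixed diagonal preconditioner does not obtain the gain. Neither does the update that Kim et al. use to approximate Adam (Theorem 4).

### 1.2 Related Work

**Scaling Law Theory.** Paquette et al. (2024) and Lin et al. (2024) analyze SGD on Gaussian sketched features, and Ferbach et al. (2025) improve its slope using momentum. For signSGD with learning rate $\gamma$, the Phase Aa formula of Kim et al., obtained through an ODE approximation, is
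$$R(M,N,\gamma)\asymp M^{-\rho}+(M^{1/2}N\gamma)^{-\frac{2\rho}{2\alpha+1-2\beta}}+\gamma^2M. \tag{2}$$
They leave nonlinear random features open.

**SignSGD Dynamics.** Xiao et al. (2024) identify the diagonal preconditioning effect for Gaussian data. Wang et al. (2026) show, for an SDE model with label noise and diagonal Gaussian features, that signSGD replaces the Hessian by its square root. Kunstner and Bach (2025) find gains for sign descent under Zipf's law. These gains use unequal coordinate scales, whereas our features have exactly equal variances. Divergence of sign methods is known from adaptive filtering (Sethares et al., 1988) and optimization (Karimireddy et al., 2019).

**Kernel Methods.** Malladi et al. (2023) introduce the asymmetric kernel that pairs features with their signs and show that it describes a sign update. We start from this kernel and determine its spectrum and long-time dynamics at finite width in our model. The decomposition by spherical harmonic degree follows Ghorbani et al. (2021), and our drift argument is in the style of Hajek (1982).

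## 2 Problem Setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm over the input, with $\|\cdot\|=\|\cdot\|_2$. Eigenvalues are decreasing, $\operatorname{sign}(0)=1$, and $\rho=2\alpha+2\beta-1\in(0,2\alpha)$.

### 2.2 Model

Let $z(x)\in\mathbb R^M$ be a feature map and $K=\mathbb E[zz^\top]$. Let $e_1,e_2,\dots$ be at least $2M$ orthonormal functions of $x$. The target and loss are
$$y=\sum_i\omega_i\,i^{-\alpha-\beta}e_i,\qquad L(\theta)=\|\langle\theta,z\rangle-y\|^2,$$
where the $\omega_i$ are independent uniform signs, independent of $z$ and of the samples.

**SignSGD.** Starting from $\theta_0=0$, with residual $r_t=\langle\theta_t,z\rangle-y$ and a fresh sample $x_t$, the update is
$$\theta_{t+1}=\theta_t-\gamma\operatorname{sign}(r_t(x_t))\operatorname{sign}(z(x_t)).$$
We put $\eta=\gamma\sqrt M$, $\Gamma=N\eta$ and $\psi=\operatorname{sign}(z)/\sqrt M$. Each step has length $\eta$.

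**Regular features.** For $\kappa\ge1$, we call $z$ *$\kappa$-regular* if
$$\lambda_i(K)\le\kappa\, i^{-2\alpha}\quad(i\le M),\qquad \sum_{j=1}^M\mathbb E|z_j|\ge\sqrt M/\kappa. \tag{3}$$
The second condition says that the mass is spread over the coordinates. For subpolynomial $\kappa$, it excludes diagonal models with $K_{jj}=j^{-2\alpha}$.

The Gaussian PLRF model with ambient dimension at least $2M$ is $O(1)$-regular with high probability, by the eigenvalue bounds of Lin et al. and the law of large numbers. Random target signs do not change the distribution of its loss.

**Spherical features.** Let $x$ and the weights $s_1,\dots,s_M$ be independent and uniform on the unit sphere in $\mathbb R^d$. Set
$$z_j(x)=M^{-1/2}\,\sigma\big(d^{1-\alpha}\langle s_j,x\rangle\big). \tag{4}$$
The $e_i$ form a basis of odd spherical harmonics, listed by degree.

We assume that $\sigma$ is odd, increasing, bounded and smooth, that each derivative is bounded, and that $\sigma^{(\ell)}(0)\neq0$ for every odd $\ell$. We call $\sigma$ *alternating* if
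$$(-1)^{(\ell-1)/2}\sigma^{(\ell)}(0)>0\quad\text{for every odd }\ell. \tag{5}$$
The functions tanh, erf and arctan are alternating. The function $\arctan u+u^3/(1+u^2)^2$ satisfies our assumptions but violates (5) at $\ell=3$.

### 2.3 Representation of the Result

Let
$$R(M,N,\gamma)=\max\{\mathbb EL(\theta_{N-1}),\ \mathbb EL(\theta_N)\},\qquad R^\star(\mathfrak f)=\inf_{MN\le\mathfrak f,\ \gamma>0}R(M,N,\gamma).$$
Using two iterates rules out a loss that is small only on alternate steps.

For model (4), we fix an integer $J$, take $\mathfrak f=d^J$, and assume $d\ge d_0(\alpha,\beta,\sigma,J)$. Multiplicative constants may depend on $\alpha,\beta,\sigma,J$, and $o(\cdot)$ refers to $d\to\infty$. **An exponent $C$ in $d^{\pm C}$ never depends on $J$.**

We say that the slope is $\chi$ if $d^{-C}\mathfrak f^{-\chi}\le R^\star\le d^C\mathfrak f^{-\chi}$ for every $J$. Letting $J$ grow slowly with $d$ gives $d=\mathfrak f^{o(1)}$ and $R^\star=\mathfrak f^{-\chi+o(1)}$.

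## 3 Analyzing SignSGD

Let $Y_\ell(x)$ collect an orthonormal basis of the $n_\ell\asymp d^\ell$ harmonics of degree $\ell$. All degrees below are odd. Expand
$$\sigma(d^{1-\alpha}\langle s,x\rangle)=\sum_\ell p_\ell\langle Y_\ell(s),Y_\ell(x)\rangle,\qquad \operatorname{sign}\langle s,x\rangle=\sum_\ell q_\ell\langle Y_\ell(s),Y_\ell(x)\rangle.$$
Lemma 1 gives $|p_\ell|\asymp d^{-\alpha\ell}$ and $|q_\ell|\asymp d^{-\ell/2}$. At infinite width, the two optimizers use different kernels.

1. **SGD** uses $\langle z(x),z(x')\rangle$, with eigenvalues $p_\ell^2$. An index $i\le\mathfrak f$ of degree $\ell$ satisfies $d^{\ell-2}\lesssim i\lesssim d^\ell$. Its eigenvalue is therefore $i^{-2\alpha}$ up to a factor $d^C$.
2. **SignSGD** uses $\langle z(x),\psi(x')\rangle$, with eigenvalues $p_\ell q_\ell$. Their magnitudes are $i^{-\alpha-1/2}$ up to a factor $d^C$, and their signs are those in (5).

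Two obstacles separate this calculation from a proof. The finite-width kernel is asymmetric, with fluctuations far larger than the eigenvalues we need. The update also depends nonlinearly on the residual.

We orthogonalize the parameter space degree by degree, obtaining projections $\Pi_\ell$, and use the potential
$$V=\sum_\ell\frac{p_\ell}{q_\ell}\,|\Pi_\ell(\theta-\theta^\circ)|^2,$$
where $\theta^\circ$ fits the low-degree part of $y$. The orthogonalization removes the large fluctuations exactly. Hypercontractivity then shows that $V$ decreases at a rate proportional to $\eta\sqrt L$, up to tail and noise terms. If all weights $p_\ell/q_\ell$ are positive, this forces convergence. If one is negative, it forces growth.

## 4 Main Results

### 4.1 A Lower Bound for All Regular Features

**Theorem 1.** *Assume (1). There are $c,C>0$, depending only on $\alpha,\beta$, such that every $\kappa$-regular feature map satisfies, for all $N\ge1$ and $\gamma>0$,*
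$$R(M,N,\gamma)\ge c\kappa^{-C}\Big[\underbrace{M^{-\rho}}_{\text{approx}}+\underbrace{(1+M^{1/2}N\gamma)^{-\frac{\rho}{1-\beta}}}_{\text{drift}}+\underbrace{\gamma^2M}_{\text{noise}}\Big]. \tag{6}$$
*For a deterministic schedule $\gamma_t\ge0$, the bound holds with $\sum_{t<N}\gamma_t$ in place of $N\gamma$ and $\gamma_{N-1}$ in the noise term.*

### 4.2 Loss Formula for Spherical Features

For $M\le d^J$, model (4) is $d^\alpha$-regular for every choice of weights (Lemma 2). The next theorem therefore matches (6).

**Theorem 2.** *Assume (1), and let $\sigma$ in (4) be alternating. If $M,N\le d^J$, $\gamma\le M^{-1/2}$ and $M^{1/2}N\gamma\le M^{1-\beta}$, then*
$$R(M,N,\gamma)\le d^{C}\Big[(1+M^{1/2}N\gamma)^{-\frac{\rho}{1-\beta}}+\gamma^2M\Big],\qquad C=C(\alpha,\beta).$$

**Comparison.** The last hypothesis covers training until the drift term reaches the approximation error. Relative to (2), only the drift exponent changes: its denominator $2\alpha+1-2\beta$ becomes $2-2\beta$.

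**Theorem 3.** *Assume (1), and suppose that $\sigma$ in (4) first violates (5) at degree $k$. For all $M,N\le d^J$ and all $\gamma>0$,*
$$R(M,N,\gamma)\ge d^{-C},\qquad C=C(\alpha,\beta,k).$$

**Theorem 4.** *Assume (1), and take model (4) with $M,N\le d^J$. Each update below, started at zero, has*
$$R\ge d^{-C}\big(M^{-\rho}+N^{-\rho/(2\alpha)}\big),\qquad C=C(\alpha,\beta).$$

*(a) Preconditioned SGD, $\theta_{t+1}=\theta_t-\gamma_tr_t(x_t)Dz(x_t)$. Here $D\succeq0$ is diagonal and nonzero, and the schedule is stable: $0\le\gamma_t\le2/\lambda_1(D^{1/2}KD^{1/2})$. Both may depend on the weights, but not on the target signs or the samples.*

*(b) The approximation of Adam used by Kim et al., with any constant $\gamma>0$:*
$$\theta_{t+1}=\theta_t-\gamma\, r_t(x_t)\operatorname{diag}(K)^{-1/2}z(x_t)/\sqrt{L(\theta_t)}.$$

### 4.3 Compute-Optimal Result under Optimal Constant Learning Rate

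**Corollary 5.** *Under (1), the slopes are as follows.*

| Features | Optimizer | Slope |
|---|---|---|
| Any $\mathfrak f^{o(1)}$-regular family | constant-rate signSGD | at most $\rho/(\alpha+3/2)$ |
| Model (4), alternating $\sigma$ | constant-rate signSGD | $\rho/(\alpha+3/2)$ |
| Model (4), non-alternating $\sigma$ | constant-rate signSGD | $0$ |
| Model (4) | updates of Theorem 4 | at most $\rho/(2\alpha+1)$ |

*Proof.* Up to constants and powers of $\kappa$, (6) shows that a small loss $\epsilon$ requires
$$M\ge\epsilon^{-1/\rho},\qquad \eta\le\epsilon^{1/2},\qquad \Gamma\ge\epsilon^{-(1-\beta)/\rho}.$$
Since $1-\beta+\rho/2=\alpha+1/2$, this gives $MN\ge\epsilon^{-(\alpha+3/2)/\rho}$. Theorem 2 attains the bound with
$$M=\lfloor\mathfrak f^{1/(\alpha+3/2)}\rfloor,\qquad N=\lfloor M^{\alpha+1/2}\rfloor,\qquad\gamma=M^{-(\alpha+\beta)}.$$
The last two rows follow from Theorems 3 and 4. ∎

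## 5 Discussion: Why Does SignSGD Gain, and Why No More?

**Mechanism.** Small weights make the high-degree part of a tanh feature weak. The sign of that feature does not depend on the weight scale. SGD pays the small factor $p_\ell$ twice, once in the update and once in the prediction, while signSGD pays it once. Gaussian PLRF features are linear in their weights, so they have no higher degrees on which to gain.

**The limit.** The covariance of $\psi$ has trace one, so its $i$th eigenvalue is at most $1/i$. Pairing it with feature eigenvalues $i^{-2\alpha}$ suggests the best rate $\sqrt{i^{-2\alpha}\cdot i^{-1}}=i^{-\alpha-1/2}$. Theorem 1 makes this constraint precise, and high-dimensional halfspaces saturate it.

**Consequence for Adam.** Kim et al. conjecture that Adam and signSGD share a scaling law, on the basis of update (b). Theorems 2 and 4 show that this update and signSGD have different slopes on nonlinear features. This does not settle their conjecture in the Gaussian model.

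## 6 Conclusion

In Phase Aa, the best slope of constant-rate, single-sample signSGD over regular features is $\rho/(\alpha+3/2)$. Its ratio to the Gaussian slope exceeds one for every $\alpha>1/2$ and tends to two as $\alpha\to\infty$. The exponents $(\alpha,\beta)$ alone do not determine the slope: in model (4), the activation selects either this maximum or zero.

# Supplementary Materials

**Overview of Appendix.** Appendix A lists limitations. Appendix B proves Theorem 1. Appendix C develops the spherical model, Appendix D proves Theorems 2 and 3, and Appendix E proves Theorem 4.

## A Limitation and Future Work

The dimension and weight scale in our example change with the budget, and its spectrum is a power law only up to $\mathfrak f^{o(1)}$ factors. We do not prove attainment for one fixed distribution.

The slope bound extends, by the same proof, to deterministic schedules whose final rate is at least $\mathfrak f^{-o(1)}$ times their average. It does not cover schedules that end at a polynomially smaller rate. Momentum, minibatches, label noise and Adam itself are not analyzed.

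## B Derivation of the Lower Bound

**Goal.** We prove Theorem 1 by bounding how much one step can correlate with the target, and then showing that each step changes the predictor appreciably.

Let $Z\theta=\langle\theta,z\rangle$. Let $v_i$ be orthonormal eigenvectors of $K=Z^*Z$, with eigenvalues $\lambda_i$, and put $\lambda_{M+1}=0$. For $m\le M$, let $P_m$ project onto the orthogonal complement of $Zv_1,\dots,Zv_m$. Since $I-P_m$ has rank at most $m$,
$$\|P_mZ\|_{\rm op}^2=\lambda_{m+1},\qquad\sum_{i\le2m}\|P_me_i\|^2\ge m. \tag{7}$$

**Approximation and drift terms.** Put $g=\sum_{i\le2m}\omega_ie_i$. By (7), $\mathbb E\langle P_my,g\rangle\ge m(2m)^{-\alpha-\beta}$. For each fixed $x$, independence of the signs gives
$$\mathbb E_\omega|\langle P_mZ\psi(x),g\rangle|\le\|P_mZ\psi(x)\|\le\sqrt{\lambda_{m+1}}.$$
The vector $\theta_N$ is a combination of the $\psi(x_t)$ whose coefficients have deterministic absolute values summing to $\Gamma$. Hence
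$$\sqrt{2mR}\ge\mathbb E\langle P_m(y-Z\theta_N),g\rangle\ge m(2m)^{-\alpha-\beta}-\Gamma\sqrt{\lambda_{m+1}}.$$
Choose
$$m=\min\Big\{M,\ \Big\lceil\big(2^{1+\alpha+\beta}\sqrt\kappa\,(1+\Gamma)\big)^{1/(1-\beta)}\Big\rceil\Big\}.$$
By (3), the subtracted term is at most half of the first. Thus $R\gtrsim m^{-\rho}$, which gives the first two terms of (6).

**Noise term.** Let $c_i=\mathbb E\langle\psi,v_i\rangle^2$, so that $\sum_i c_i=1$. For any $n\ge1$, (3) and Cauchy–Schwarz give
$$\kappa^{-1}\le\mathbb E\langle z,\psi\rangle\le\sum_i\sqrt{\lambda_ic_i}\le\Big(n\sum_i\lambda_ic_i\Big)^{1/2}+\Big(\sum_{i>n}\lambda_i\Big)^{1/2}.$$
Some $n\lesssim\kappa^{3/(2\alpha-1)}$ makes the last term at most $1/(2\kappa)$. Therefore
$$\mathbb E\|Z\psi(x)\|^2=\sum_i\lambda_ic_i\ge\frac1{4n\kappa^2}.$$
Finally, $r_N-r_{N-1}=\pm\eta Z\psi(x_{N-1})$, so $4R\ge\eta^2/(4n\kappa^2)$. This step uses only the final learning rate. ∎

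## C Structure of the Spherical Model

**Goal.** We compute the coefficients in Section 3 and construct the projections $\Pi_\ell$.

We use the addition theorem, which gives $|Y_\ell(s)|^2=n_\ell$, and the Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012). Write $\xi=\langle s,x\rangle$, whose density is $c_d(1-\xi^2)^{(d-3)/2}$. The degree-$\ell$ coefficient of a function $F(\xi)$ is
$$\frac{(-1)^\ell c_d}{(d-1)(d+1)\cdots(d+2\ell-3)}\int_{-1}^1F(\xi)\,\partial_\xi^\ell(1-\xi^2)^{\ell+(d-3)/2}\,\mathrm d\xi. \tag{8}$$

**Lemma 1.** *For fixed odd $\ell$,*
$$p_\ell=(\sigma^{(\ell)}(0)+o(1))d^{-\alpha\ell},\qquad(-1)^{(\ell-1)/2}q_\ell\asymp d^{-\ell/2},$$
$$\sum_{j\ge\ell}n_jp_j^2\lesssim d^{(1-2\alpha)\ell},\qquad\sup_{j\ge\ell}|p_j|\lesssim|p_\ell|,\qquad\sup_{j\ge\ell}|q_j|=|q_\ell|.$$

*Proof.* Integrating (8) by parts gives
$$p_\ell=\frac{d^{(1-\alpha)\ell}\,\mathbb E[\sigma^{(\ell)}(d^{1-\alpha}\xi)(1-\xi^2)^\ell]}{(d-1)(d+1)\cdots(d+2\ell-3)}.$$
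Since $\mathbb E\xi^2=1/d$ and $\alpha>1/2$, bounded convergence proves the first claim.

For $F=\operatorname{sign}$, the integral in (8) is $-2$ times the derivative of order $\ell-1$ at zero. The binomial theorem gives
$$q_{2h+1}=q_1\frac{(-1)^h(2h-1)!!}{(d+1)(d+3)\cdots(d+2h-1)},\qquad q_1=\mathbb E|\xi|\asymp d^{-1/2}.$$
This proves both claims about $q$.

Approximating $\sigma$ by its Taylor polynomial of degree $\ell-1$ bounds the tail sum by $C\,\mathbb E(d^{1-\alpha}\xi)^{2\ell}\lesssim d^{(1-2\alpha)\ell}$. Dividing by $n_j\ge n_\ell$ bounds each $p_j^2$. ∎

**Lemma 2.** *Let $M\le d^J$, and let $D\succeq0$ be diagonal with trace $M$. For every choice of weights,*
$$\lambda_i(D^{1/2}KD^{1/2})\lesssim i^{-2\alpha},\qquad\lambda_1(D^{1/2}KD^{1/2})\ge p_1^2.$$
*Moreover, the entries $K_{jj}$ are equal and $z$ is $d^\alpha$-regular.*

*Proof.* The nonzero eigenvalues are those of $ZDZ^*$. The trace of this operator on the harmonics of degree $\ell$ is $n_\ell p_\ell^2$. Taking $\ell=1$ gives $\lambda_1\ge p_1^2$.

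Put $m_\ell=\sum_{j<\ell}n_j$. Given $i\le M$, take the largest $\ell$ with $2m_\ell\le i$. Then $\ell\le J+2$ and $i\lesssim d^\ell$. The variational principle for sums of eigenvalues yields
$$\frac i2\lambda_i\le\sum_{h>m_\ell}\lambda_h\le\sum_{j\ge\ell}n_jp_j^2\lesssim d^{(1-2\alpha)\ell}\lesssim i^{1-2\alpha}.$$
Rotation invariance makes the $K_{jj}$ equal. Finally, $\mathbb E|\sigma(d^{1-\alpha}\xi)|\gtrsim d^{1/2-\alpha}$, which proves (3). ∎

Let $S_\ell$ have rows $Y_\ell(s_j)^\top/\sqrt M$. Then
$$z=\sum_\ell p_\ell S_\ell Y_\ell,\qquad\psi=\sum_\ell q_\ell S_\ell Y_\ell.$$
Fix an odd $k$ with $d^{k+3}\le M\le d^J$. Let $U_\ell$ be the span of the columns of $S_1,S_3,\dots,S_\ell$, with $U_{-1}=\{0\}$. For $\ell\le k$, let $\Pi_\ell$ project onto $U_\ell\cap U_{\ell-2}^\perp$. Let $\Pi_{k+2}$ project onto $U_k^\perp$.

**Lemma 3.** *With probability at least $1-Ce^{-cd/\log d}$, the matrix $[S_1,\dots,S_k]$ has full column rank and singular values in $[1/2,2]$. On the same event, every $v$ in the range of $\Pi_\ell$ satisfies*
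$$\|\langle v,z\rangle\|\lesssim|p_\ell||v|,\qquad\|\langle v,\psi\rangle\|\lesssim|q_\ell||v|\qquad(\ell\le k+2). \tag{9}$$
*If $\ell\le k$, the harmonic $g_v=\langle S_\ell^\top v,Y_\ell\rangle$ also satisfies*
$$\|g_v\|\asymp|v|,\qquad\Big\|\frac{\langle v,z\rangle}{p_\ell}-g_v\Big\|+\Big\|\frac{\langle v,\psi\rangle}{q_\ell}-g_v\Big\|\lesssim\frac{|v|}d. \tag{10}$$

*Proof.* We use Theorem 3.1 of Rudelson and Vershynin (2007). If $|\zeta|^2\le B$ and $\|\mathbb E\zeta\zeta^\top\|_{\rm op}\le1$, the empirical second moment of $M$ independent copies is within $1/2$ of its mean in operator norm, except with probability $2e^{-cM/(B\log M)}$. The bound is dimension-free, so it extends to sequences by truncation.

Apply it to $(Y_j(s))_{j\le k}$, whose second moment is the identity. This gives the singular value bounds.

For each $\ell\le k+2$, apply it also, after a constant rescaling, to $(p_jY_j(s)/p_\ell)_{j\ge\ell}$ and $(q_jY_j(s)/q_\ell)_{j\ge\ell}$. By Lemma 1 and $\sum_j n_jq_j^2=1$, these vectors have bounded second moment operators and squared norms $O(d^{k+2})$. We obtain, for all $v$,
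$$\sum_{j\ge\ell}p_j^2|S_j^\top v|^2\lesssim p_\ell^2|v|^2,\qquad\sum_{j\ge\ell}q_j^2|S_j^\top v|^2\lesssim q_\ell^2|v|^2.$$
For $v$ in the range of $\Pi_\ell$, we have $S_j^\top v=0$ whenever $j<\ell$. This proves (9). The same bounds at degree $\ell+2$ prove the error estimate in (10). Since $v\in U_\ell$, the singular value bounds give $|S_\ell^\top v|\asymp|v|$. ∎

## D Derivation of the Loss Formula

**Proof Overview.** We prove a one-step inequality and a speed limit for each degree. A forward induction shows that the degrees are learned in order. A backward induction then reduces the remaining error in the low degrees. The same one-step inequality proves Theorem 3.

Throughout, $\eta\le1$, $N\le d^J$, and $k$ is as in Lemma 3. We fix the target signs and work on the event of that lemma.

We repeatedly use the following bound (Pinelis, 1994). A sum of $n$ Hilbert-space martingale differences, each of norm at most $b$, has norm at most $b\sqrt{nd}$ except with probability $2e^{-d/2}$. There are only $O(N^2)$ applications. Together with Lemma 3, they all hold except with probability $e^{-\sqrt d}$.

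### D.1 Decomposition of the Error

Set
$$a_\ell=|p_\ell q_\ell|\asymp d^{-(\alpha+1/2)\ell},\qquad w_\ell=p_\ell/q_\ell,\qquad\varepsilon_\ell=d^{-\rho(\ell-2)/2},\qquad\nu=\eta d.$$
Then $|w_\ell|\lesssim1$, and $w_\ell>0$ exactly when (5) holds at degree $\ell$. Also,
$$\varepsilon_\ell/a_\ell\asymp d^{\rho+(1-\beta)\ell},\qquad\varepsilon_\ell/|p_\ell|\asymp d^{\rho+(1/2-\beta)\ell}. \tag{11}$$
Both ratios grow by a positive power of $d$ from one degree to the next.

Let $y_\ell$ be the vector of degree-$\ell$ coefficients of $y$. Summing $i^{-1-\rho}$ gives $\sum_{j\ge\ell}|y_j|^2\lesssim\varepsilon_\ell^2$, and $|y_\ell|\asymp\varepsilon_\ell$ for $\ell\ge3$.

Let $\theta^\circ\in U_k$ solve $p_\ell S_\ell^\top\theta^\circ=y_\ell$ for all $\ell\le k$. Its projection onto $U_\ell$ solves the equations up to degree $\ell$. By Lemma 3 and (11), that projection has norm $O(\varepsilon_\ell/|p_\ell|)$.

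The residual of $\theta^\circ$ contains only degrees above $k$. The tail estimate in the proof of Lemma 3 and $\rho<2\alpha$ give
$$\sqrt{L(\theta^\circ)}\lesssim|p_{k+2}||\theta^\circ|+\varepsilon_{k+2}\lesssim\varepsilon_{k+2}. \tag{12}$$

With $\delta_t=\theta_t-\theta^\circ$, define $X_\ell=|p_\ell||\Pi_\ell\delta_t|$ for $\ell\le k+2$. Thus $X_\ell(0)\lesssim\varepsilon_\ell$. For $\ell\le k$, put
$$A_\ell=\sum_{j\le\ell}X_j,\qquad T_\ell=\varepsilon_{k+2}+\sum_{\ell<j\le k+2}X_j,\qquad V_\ell=\sum_{j\le\ell}w_j|\Pi_j\delta_t|^2.$$
Note that $|w_j||\Pi_j\delta_t|^2=X_j^2/a_j$.

### D.2 One-Step Update and Speed Limit

Write $\mathbb E_t$ for expectation given the past, and $\Delta$ for a one-step increment.

**Lemma 4.** *For $\ell\le k$, whatever the signs of the $w_j$,*
$$cA_\ell-CT_\ell\le\sqrt{L(\theta_t)}\le C(A_\ell+T_\ell), \tag{13}$$
$$\mathbb E_t\Delta V_\ell\le-c\eta A_\ell+C\eta(T_\ell+\eta). \tag{14}$$

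*Proof.* Let
$$g=\sum_{j\le\ell}p_j\,g_{\Pi_j\delta_t},\qquad G=\sum_{j\le\ell}w_j\langle\Pi_j\delta_t,\psi\rangle.$$
The summands of $g$ are orthogonal. By (9), (10) and (12),
$$\|g\|\asymp A_\ell,\qquad\|G-g\|\lesssim A_\ell/d,\qquad\|r_t-g\|\lesssim A_\ell/d+T_\ell.$$
This proves (13).

Every polynomial $g$ of degree at most $\ell$ on the sphere satisfies $\|g\|_4\le3^{\ell/2}\|g\|_2$ (Beckner, 1992). Hölder's inequality then gives $\|g\|_1\ge3^{-\ell}\|g\|$. Consequently,
$$\mathbb E_x[\operatorname{sign}(r_t)G]\ge\|r_t\|_1-\|G-r_t\|\ge\|g\|_1-2\|r_t-g\|-\|G-g\|\ge cA_\ell-CT_\ell.$$
Since $|\psi|=1$, we have $\Delta V_\ell=-2\eta\operatorname{sign}(r_t(x_t))G(x_t)+O(\eta^2)$. This proves (14). ∎

**Lemma 5.** *Put $B_\ell(t)=\varepsilon_\ell+\eta a_\ell t+\nu$. For $t\le N$ and $\ell\le k+2$,*
$$|p_\ell||\Pi_\ell\theta_t|\lesssim\eta a_\ell t+\nu,\qquad X_\ell(t)\lesssim B_\ell(t).$$
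*In particular, $T_\ell(t)\lesssim B_{\ell+2}(t)$ for $\ell\le k$.*

*Proof.* By (9), the conditional mean of an increment of $\Pi_\ell\theta_t$ has norm $O(\eta|q_\ell|)$. The martingale part up to time $t$ has norm $O(\eta\sqrt{td})$. Multiply by $|p_\ell|$ and use
$$|p_\ell|\sqrt{td}=\sqrt{a_\ell t\cdot|w_\ell|d}\lesssim a_\ell t+d.$$
The remaining claims follow from $X_\ell(0)\lesssim\varepsilon_\ell$ and the fact that $B_\ell$ decreases in $\ell$. ∎

### D.3 Descent when the Weights Are Positive

Suppose that $w_j>0$ for all $j\le\ell$, and put $H_\ell=\sqrt{a_\ell V_\ell}$. Then
$$X_\ell\le H_\ell\le A_\ell,\qquad H_\ell\le X_\ell+H_{\ell-2},$$
where $H_{-1}=0$.

**Lemma 6.** *Under this assumption, for $0\le t'\le t\le N$,*
$$H_\ell(t)\le\max\Big\{H_\ell(t')-c\eta a_\ell(t-t'),\ C\max_{t'\le u\le t}T_\ell(u)\Big\}+C\nu. \tag{15}$$
*Moreover, there is a deterministic time $t_\ell\lesssim\varepsilon_\ell/(\eta a_\ell)$, increasing in $\ell$, such that*
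$$H_\ell(t)\lesssim B_{\ell+2}(t)\qquad(t_\ell\le t\le N). \tag{16}$$

*Proof.* The function $H_\ell$ is a seminorm of $\delta_t$, so $|\Delta H_\ell|\lesssim\eta\sqrt{a_\ell}$. Call a time *active* if $H_\ell\ge C_0(T_\ell+\eta)$, for a large constant $C_0$. At an active time, concavity of the square root and (14) give
$$\mathbb E_t\Delta H_\ell\le\frac{a_\ell\,\mathbb E_t\Delta V_\ell}{2H_\ell}\le-2c\eta a_\ell.$$
On every interval of length $n$, the martingale part of $H_\ell$ is at most
$$C\eta\sqrt{a_\ell nd}\le c\eta a_\ell n+C'\nu.$$
If every time in $[t',t)$ is active, summing gives the first alternative in (15). Otherwise, let $u$ be the last inactive time in this interval. Then $H_\ell(u+1)\lesssim T_\ell(u)+\eta$, and summing from $u+1$ gives the second alternative.

We prove (16) by induction, with $t_{-1}=0$. If $t_{\ell-2}>N$, there is nothing to prove. Otherwise take $t'=t_{\ell-2}$. By (11), $\eta a_\ell t'\lesssim\varepsilon_\ell$. Lemma 5 and the induction hypothesis give
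$$H_\ell(t')\le X_\ell(t')+H_{\ell-2}(t')\lesssim B_\ell(t')\lesssim\varepsilon_\ell+\nu.$$
Set $t_\ell=t'+\lceil C\varepsilon_\ell/(\eta a_\ell)\rceil$. For $t\ge t_\ell$, the first entry of the maximum in (15) is at most $C\nu$. The second is $O(B_{\ell+2}(t))$ by Lemma 5. ∎

### D.4 Proof of Theorem 2

Since $\sigma$ is bounded, $L(\theta_t)\lesssim(1+\Gamma)^2$ for every $t\le N$. This proves the theorem when $\Gamma<d^{1+\rho+4(1-\beta)}$. It also makes the exceptional event of probability $e^{-\sqrt d}$ negligible.

Otherwise, choose the largest odd $k$ with
$$d^{1+\rho+(1-\beta)(k+3)}\le\Gamma.$$
The hypothesis $\Gamma\le M^{1-\beta}$ gives $M\ge d^{k+3}$. Also $N\ge\Gamma\ge d$.

By (11), $\varepsilon_\ell\lesssim\Gamma a_\ell/d$ for $\ell\le k+2$. All $w_\ell$ are positive, so Lemma 6 gives $t_k\lesssim N/d$ and
$$H_\ell(t)\lesssim\Gamma a_{\ell+2}+\nu\qquad(\ell\le k,\ t_k\le t\le N). \tag{17}$$

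Put $\bar\varepsilon=\Gamma a_{k+2}+\nu$. Lemma 5 gives $T_k\lesssim\bar\varepsilon$ throughout training. We now descend through $\ell=k,k-2,\dots,1$.

Suppose that $T_\ell\lesssim\bar\varepsilon$ on $[t',N]$, where $t'\ge t_k$. After $\lceil N/d\rceil$ further steps, the negative term in (15) has magnitude at least $c\Gamma a_\ell/d$. This dominates the term $\Gamma a_{\ell+2}$ in (17), because $a_{\ell+2}/a_\ell\asymp d^{-2\alpha-1}$. From then on, $X_\ell\le H_\ell\lesssim\bar\varepsilon$. If $\ell\ge3$, it follows that $T_{\ell-2}\lesssim\bar\varepsilon$, which continues the induction.

All these stages take $O(N/d)$ steps in total. By (13), $L(\theta_t)\lesssim\bar\varepsilon^2$ for $N/2\le t\le N$. Finally, maximality of $k$ gives
$$d^{k+2}\ge d^{-3-(1+\rho)/(1-\beta)}\,\Gamma^{1/(1-\beta)}.$$
Hence
$$\Gamma a_{k+2}\le d^C\,\Gamma^{1-\frac{\alpha+1/2}{1-\beta}}=d^C\,\Gamma^{-\frac{\rho}{2(1-\beta)}},$$
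with $C$ independent of $k$. Since $\nu^2=d^2\gamma^2M$, the theorem follows. ∎

### D.5 Proof of Theorem 3

Now $k\ge3$ is the first degree with $w_k<0$. If $M<d^{k+3}$ or $\eta>\varepsilon_k/d^2$, Theorem 1 and Lemma 2 prove the claim. We may therefore use the preceding lemmas with $\nu\le\varepsilon_k/d$.

**Early stage.** We have $|\theta^\circ|\gtrsim|y_k|/|p_k|\asymp\varepsilon_k/|p_k|$. By (11), the projection of $\theta^\circ$ onto $U_{k-2}$ is of smaller order. Thus $X_k(0)\gtrsim\varepsilon_k$.

Let $t'=t_{k-2}$. Again by (11), $\eta a_kt'=o(\varepsilon_k)$. Lemma 5 gives $X_k(t)\gtrsim\varepsilon_k$ and $T_k(t)=o(\varepsilon_k)$ for $t\le\min\{t',N\}$.

**Growth stage.** For $t'\le t\le N$, put
$$B(t)=\varepsilon_k+\eta a_k(t-t'),\qquad W=-a_kV_k=X_k^2-\frac{a_k}{a_{k-2}}H_{k-2}^2.$$
Then $B\asymp B_k$. Lemmas 5 and 6 give, uniformly in $t$,
$$X_k+H_{k-2}\le CB,\qquad T_k+\eta=o(B).$$
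In particular, $W(t')\gtrsim\varepsilon_k^2$. Lemma 4 gives
$$\mathbb E_t\Delta W\ge\eta a_k\big(cX_k-o(B)\big).$$

Whenever $X_k+H_{k-2}\le CB$, expanding the squares gives $|\Delta W|\lesssim\eta\sqrt{a_k}\,B$. Multiply each martingale difference of $W$ by the indicator of this predictable condition, which always holds on our event. The martingale sum from $t'$ to $t$ then has magnitude at most
$$C\eta B(t)\sqrt{a_k(t-t')d}\le CB(t)\sqrt{\nu B(t)}=o(B(t)^2).$$
It follows that, for some $c_1\in(0,1)$,
$$X_k(t)^2\ge W(t)\ge c_1\varepsilon_k^2+c_1\eta a_k\sum_{u=t'}^{t-1}X_k(u)-o(B(t)^2).$$

Let $c_2=c_1/4$, and suppose that $X_k(u)\ge c_2B(u)$ for $t'\le u<t$. Since $B(u+1)^2-B(u)^2\le3\eta a_kB(u)$, the last display yields
$$X_k(t)^2\ge\big(c_1c_2/3-o(1)\big)B(t)^2\ge c_2^2B(t)^2.$$
By induction, $X_k\ge c_2B$ throughout this stage.

In both stages, (13) gives $\sqrt{L(\theta_t)}\gtrsim\varepsilon_k+\eta a_kt$. Taking expectations proves $R\gtrsim\varepsilon_k^2=d^{-\rho(k-2)}$. ∎

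## E Analysis of SGD and the Adam Approximation

**Goal.** We prove Theorem 4, conditioning first on the weights. Equation (7) gives
$$\mathbb E_\omega\|P_my\|^2\ge m(2m)^{-2\alpha-2\beta}\gtrsim m^{-\rho}. \tag{18}$$

**Part (a).** Rescale $D$ and the learning rates so that $\operatorname{tr}D=M$. Define $P_m$ and $\lambda_i$ using the features $D^{1/2}z$. Lemma 2 gives $\gamma_t\lesssim d^{2\alpha}$ and $\lambda_{m+1}\lesssim m^{-2\alpha}$. Hence $\sum_t\gamma_t\lambda_{m+1}\le1/2$ for
$$m=\min\{M,\lceil CdN^{1/(2\alpha)}\rceil\}.$$
Given $\omega$, the mean residual is $-\prod_t(I-\gamma_tZDZ^*)y$. This product commutes with $P_m$, and its eigenvalues on the range of $P_m$ are at least $1/2$. Jensen's inequality and (18) give $R\gtrsim m^{-\rho}$.

**Part (b).** Since the $K_{jj}$ are equal, the step is $-h\,r_t(x_t)z(x_t)/\|r_t\|$ for a constant $h>0$. Its conditional mean in function space is $-hZZ^*r_t/\|r_t\|$. Thus (18) gives
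$$\sqrt R\ge cm^{-\rho/2}-Nh\lambda_{m+1}. \tag{19}$$
If $M<d^4$, taking $m=M$ finishes the proof. Otherwise, Lemma 3 holds with $k=1$ with probability at least $1/2$, and we work on that event.

Take $Y_1(x)=\sqrt d\,x$ and write $\xi_j=\langle s_j,x\rangle$. Since $\sigma$ is increasing and $\sigma'(0)>0$, we have $\xi\sigma(d^{1-\alpha}\xi)\gtrsim d^{-\alpha}\xi^2$ for $|\xi|\le1$. Keeping only the degree-one part gives, for every $x$,
$$\|Zz(x)\|\ge p_1\langle x,S_1^\top z(x)\rangle=\frac{p_1\sqrt d}{M}\sum_j\xi_j\sigma(d^{1-\alpha}\xi_j)\gtrsim p_1d^{-\alpha-1/2}|S_1x|^2\ge d^{-C}.$$
Therefore $4R\ge\mathbb E\|r_N-r_{N-1}\|^2\ge d^{-C'}h^2$.

Choose $m=\min\{M,\lceil d^{C''}N^{1/(2\alpha)}\rceil\}$, with $C''$ large enough that $Nh\lambda_{m+1}\le\sqrt R$. Equation (19) gives $R\gtrsim m^{-\rho}$. Averaging over the weights completes the proof. ∎
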